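\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\mc{\mathcal}
\def\qedp{\hfill$\blacksquare$}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf An Internal Model Principle for Linear Time-Invariant Synchronization of Identical Systems over All Uniformly Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper asks how well a finite-dimensional linear time-invariant controller must know a system $(A,B,C)$ in order to synchronize any number of its copies, controller states included, to an open-loop solution over every uniformly connected directed graph. The main result is an internal model principle: each undamped frequency of the synchronized network is the imaginary part of an eigenvalue of a matrix determined by the controller, $CB$ and $CAB$. Hence, for a system with an undamped oscillation to be preserved, no such controller tolerates all small perturbations of $A$ that keep the spectrum in the closed left half-plane, unless $B$ and $C$ have rank equal to the state dimension. Conversely, one controller is constructed for any finite family of stabilizable and detectable systems with no exponentially unstable mode and no shared undamped eigenvalue. For harmonic oscillators with measured position and velocity, one controller can handle a set of frequencies if and only if the set is finite, and the least order for $r$ frequencies lies between $2r-1$ and $4r$.
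\end{abstract}

\section{Introduction}
Distributed control laws are attractive because they need little prior information. Ideally, one law should work whatever the communication graph and whatever the exact parameters of the agents. Each requirement can be met separately.

\emph{Passive} couplings need no accurate model. A velocity coupling synchronizes identical harmonic oscillators of any frequency, provided that the graph is fixed and connected \cite{Ren,Tuna}, or balanced and connected at each time \cite[Theorem 4]{SS}, or undirected and jointly connected with a dwell time \cite{SuHuang}.

\emph{Consensus} couplings need almost no assumption on the graph. Integrators reach agreement over every uniformly connected directed graph \cite{Moreau}. Scardovi and Sepulchre \cite{SS} extended this property to all stabilizable and detectable systems $(A,B,C)$ with no exponentially unstable mode. If the state is measured and $B$ is invertible, their control law does not involve $A$ \cite[Lemma 1]{SS}. In the general case their controller is dynamic and contains an exact copy of $A$. Their simulations suggest that this internal model matters, but do not show that another dynamic controller could not dispense with it.

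The closest necessary condition in the literature is due to Wieland, Sepulchre and Allg\"ower \cite{WSA}, who carried the internal model principle of \cite{FW} over to heterogeneous networks. It requires a common model to be embedded in each agent \emph{together with} its controller. Identical agents supply that model themselves, so the condition does not say what the controller must know. Robust synchronization has been studied on fixed graphs in \cite{TTM,WCQ}. The recent paper \cite{BM} shows that periodic agreement is fragile under transmission delays, which perturb the links rather than the agents.

The present paper shows that exact frequency information cannot be removed from the result of \cite{SS}. We allow any finite-dimensional linear time-invariant controller, common to all agents, which may use its own output and exchange any of its states. It must synchronize every network, over every uniformly connected graph, without suppressing the open-loop solutions. We prove that:
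\begin{itemize}
\item[(i)] the controller, $CB$ and $CAB$ determine a finite list of frequencies that contains every undamped frequency of $A$, with its multiplicity (Theorem \ref{th:imp});
\item[(ii)] for a system with an undamped oscillation, a solution that is robust within the class of matrices $A$ with no exponentially unstable mode exists exactly in the fully actuated and fully measured case (Corollary \ref{co:robust});
\item[(iii)] one controller suffices for any finite family of systems that satisfy the assumptions of \cite{SS} and share no undamped eigenvalue (Theorem \ref{th:finite}).
\end{itemize}
The negative results concern the class of all uniformly connected graphs, which is the class treated in \cite{SS}. The graph on which a controller fails is periodic, but it depends on the controller and on the model error, and its period is not bounded in advance.

Section \ref{sec:pre} fixes the notation and states the problem. Section \ref{sec:imp} proves the internal model principle, and Section \ref{sec:fin} gives the converse construction. Section \ref{sec:ext} treats networks of three slowly switching agents, and then discrete time. Section \ref{sec:ex} applies the results to harmonic oscillators.

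\section{Preliminaries}\label{sec:pre}
\subsection{Notation and Terminology}
A square matrix is \emph{admissible} if its eigenvalues lie in the closed left half-plane. An eigenvalue is \emph{undamped} if it lies on the imaginary axis. Multiplicities are algebraic. We write $\Pi_X$ for the spectral projector of $X$ associated with its nonzero eigenvalues. The Drazin inverse $X^D$ inverts $X$ on $\im\Pi_X$ and vanishes on $\ker\Pi_X$. The $k$th coordinate vector is $e_k$, and $1_J=\sum_{j\in J}e_j$.

A pair of matrices in $\CC^{d\times d}$ is \emph{irreducible} if its only common invariant subspaces are $\{0\}$ and $\CC^d$. In a suitable basis, any pair is block triangular with irreducible diagonal pairs. By Burnside's theorem, an irreducible pair generates, together with the identity, the whole algebra $\CC^{d\times d}$ \cite{RR}.

\subsection{Communication Graphs}
A graph on $N$ agents is given by bounded, piecewise continuous weights $a_{kj}(t)\ge0$. Agent $k$ \emph{listens to} agent $j$ when $a_{kj}(t)>0$. We use uniform connectivity in the integral form of \cite{Moreau}.

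\begin{definition}
The graph is \emph{uniformly connected} if there are $T,\delta>0$ and a node that, for every $t$, is reached from all other nodes along edges $(k,j)$ with $\int_t^{t+T}a_{kj}>\delta$.
\end{definition}

A \emph{schedule} is a piecewise constant graph on a compact time interval, with weights in $\{0,1\}$. It has \emph{dwell time} $\tau$ if each piece lasts at least $\tau$. Repeating it gives a \emph{periodic schedule}. The latter is uniformly connected if and only if some node is reached from all others along the edges that occur in one period.

\subsection{Convergence under full-state coupling}
The following statement is \cite[Lemma 1 and Remark 1]{SS}, with a decaying input added.

\begin{theorem}\label{th:known}
Let $A$ be admissible, let the graph be uniformly connected, and let the inputs $f_k$ decay exponentially. Then the solutions of
\begin{equation}\label{full}
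\dot x_k=Ax_k+\sum_{j=1}^N a_{kj}(t)(x_j-x_k)+f_k,\qquad k=1,\dots,N,
\end{equation}
converge exponentially to a common solution of $\dot x_0=Ax_0$.
\end{theorem}

The input causes no difficulty. The transition matrix of (\ref{full}) is the Kronecker product of the scalar consensus transition matrix with $e^{A(t-s)}$. On the differences $x_k-x_1$, the first factor is uniformly exponentially stable \cite[Theorem 1]{Moreau}, while the second grows at most polynomially. The differences therefore decay exponentially, and $\dot x_1=Ax_1+g$ with $g$ decaying exponentially. If $P$ is the spectral projector of $A$ for its undamped eigenvalues, the limit solution starts at $Px_1(0)+\int_0^\infty e^{-As}Pg(s)\,ds$.

\subsection{The Synchronization Problem}
Consider $N$ copies of a real system
\begin{equation}\label{plant}
\dot x_k=Ax_k+Bu_k,\qquad y_k=Cx_k,
\end{equation}
with $x_k\in\RR^n$, $u_k\in\RR^m$ and $y_k\in\RR^p$. Throughout the paper, a \emph{controller of order $q$} is a law
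\begin{equation}\label{ctrl}
\begin{pmatrix}u_k\\ \dot\xi_k\end{pmatrix}
=\Theta\begin{pmatrix}y_k\\ \xi_k\end{pmatrix}
+\Gamma\sum_{j=1}^N a_{kj}(t)\begin{pmatrix}y_j-y_k\\ \xi_j-\xi_k\end{pmatrix},
\qquad \xi_k\in\RR^q,
\end{equation}
with constant real matrices $\Theta$ and $\Gamma$. Put $z_k=(x_k,\xi_k)$, $B_e=\diag(B,I_q)$ and $C_e=\diag(C,I_q)$. The closed loop is
\begin{equation}\label{net}
\dot z_k=Fz_k+G\sum_{j=1}^N a_{kj}(t)(z_j-z_k),
\end{equation}
where $F=\diag(A,0)+B_e\Theta C_e$ and $G=B_e\Gamma C_e$.

\begin{definition}
The controller \emph{serves} $(A,B,C)$ if, for every $N$ and every uniformly connected graph:\\
S1. every solution satisfies $z_k-z_j\to0$ for all $k,j$;\\
S2. every solution satisfies $u_k\to0$ and $x_k-x_0\to0$, for some solution $x_0$ of $\dot x_0=Ax_0$;\\
S3. every such $x_0$ is obtained from some initial condition with $z_1=\dots=z_N$.
\end{definition}

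Condition S3 excludes the trivial solution of stabilizing each agent at the origin. The dynamic controllers of \cite[Theorems 2 and 3]{SS} have the form (\ref{ctrl}) and serve the system for which they are designed. Our problem is to find which families of systems can be served by one controller.

The lower bounds use only a weak consequence of S1. Call a periodic schedule \emph{divergent} if the transition matrix of the differences $z_k-z_1$ over one period has spectral radius greater than one.

\begin{definition}
A pair $(F,G)$ of complex matrices is \emph{tame} if $F-G$ is Hurwitz and no uniformly connected periodic schedule, on any number of agents, is divergent for (\ref{net}).
\end{definition}

Condition S1 implies tameness, since $F-G$ governs the difference of two agents joined by one permanent edge. For a tame pair, the transition matrix of the differences has spectral radius at most one for \emph{every} schedule. To see this, append an interval in which all other agents listen to agent $1$, and let its length tend to zero.

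\section{Synchronization requires an internal model}\label{sec:imp}
Define
\[
W_0=\diag(CB,I_q),\qquad W_1=\diag(CAB,0)+W_0\Theta W_0,\qquad \Lambda=\Gamma W_0,
\]
and let
\begin{equation}\label{M}
M=\Lambda^D\,\Gamma W_1\big|_{\im\Pi_\Lambda}.
\end{equation}
This real matrix has size at most $m+q$, and it depends on the system only through $CB$ and $CAB$. It will be the internal model. The first lemma identifies $M$ with the part of $F$ on which the coupling acts.

\begin{lemma}\label{le:M}
The matrix $M$ is similar to the restriction of $\Pi_GF$ to $\im\Pi_G$. If $(F,G)$ is put in block triangular form with diagonal pairs $(F_l,G_l)$, and $M_l$ is the restriction of $\Pi_{G_l}F_l$ to $\im\Pi_{G_l}$, then
\begin{equation}\label{factor}
\det(sI-M)=\prod_l\det(sI-M_l).
\end{equation}
\end{lemma}

\emph{Proof:} We have $W_0=C_eB_e$, $W_1=C_eFB_e$ and $GB_e=B_e\Lambda$. Choose a polynomial $h$ that, to sufficiently high order, vanishes at $0$ and agrees with $1/s$ at the nonzero eigenvalues of $G$ and $\Lambda$. Then $h(\Lambda)=\Lambda^D$ and
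\[
\Pi_G=h(G)G=B_e\Lambda^D\Gamma C_e,\qquad \Pi_GB_e=B_e\Pi_\Lambda .
\]
Hence $B_e$ maps $\im\Pi_\Lambda$ onto $\im\Pi_G$. It is injective there because $\Lambda=\Gamma C_eB_e$ is. The identity $\Pi_GFB_e=B_e\Lambda^D\Gamma W_1$ gives the similarity.

The matrix $\Pi_G=h(G)G$ is block triangular with diagonal blocks $\Pi_{G_l}$. Thus the characteristic polynomial of $\Pi_GF\Pi_G$ is the product of those of the $\Pi_{G_l}F_l\Pi_{G_l}$. The rank of a projector is its trace, so $\dim\ker\Pi_G=\sum_l\dim\ker\Pi_{G_l}$. Cancelling this power of $s$ gives (\ref{factor}). \qedp

\medskip
For scalar consensus, an interval that contains all initial states contains all later states. The next lemma shows that an irreducible tame pair with an equilibrium mode has a similar invariant set, which does not depend on the number of agents. The construction is in the spirit of extremal norms for switched systems \cite{Bar}, and the passage from bounded traces to bounded matrices is classical \cite{RR}.

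\begin{lemma}\label{le:norm}
Let $(F,G)$ be a tame irreducible pair on $\CC^d$, and let $Fv=0$ with $v\ne0$. Then $\CC^d$ has a norm whose closed unit ball $\mc K$ satisfies the following: for every $N$ and every schedule, if all agents start in $\mc K$, then all agents end in $\mc K$.
\end{lemma}

\emph{Proof:} Let $\mc S$ be the semigroup generated by $e^{tF}$ and $e^{t(F-G)}$, $t\ge0$. Its linear span is an algebra containing $I$, $F$ and $G$, so it equals $\CC^{d\times d}$.

Add to the agents $1,\dots,N$ an agent $0$ that listens to nobody and rests at the origin. Let $\mc S_N$ be the closure of the set of transition matrices of $(z_1,\dots,z_N)$, over all schedules on these $N+1$ agents. It is a semigroup, and by tameness its elements have spectral radius at most one. Letting all agents listen either to agent $0$ or to nobody shows that $I_N\otimes\Psi\in\mc S_N$ for $\Psi\in\mc S$. In particular $|\tr\Psi\Psi'|\le d$ for all $\Psi,\Psi'\in\mc S$. Since $\mc S$ spans $\CC^{d\times d}$, it is bounded. Choose $\tau_h\to\infty$ such that $e^{\tau_hF}$ converges to a matrix $P$. Then $Pv=v$, so $P\neq0$.

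Let $k\in J\subseteq\{1,\dots,N\}$. For a time $\tau_h$, let agent $k$ listen to nobody, let the other agents of $J$ listen to $k$, and let the agents outside $J$ listen to $0$. Since $F-G$ is Hurwitz, the transition matrices converge to $(1_Je_k^T)\otimes P$.

Now let $\Phi=(\Phi_{kj})$ be the block transition matrix of any schedule on $1,\dots,N$. For $\Psi,\Psi'\in\mc S$, the matrix $[(1_Je_k^T)\otimes\Psi'P\Psi]\,\Phi$ belongs to $\mc S_N$ and has rank at most $d$. Taking its trace gives
\[
\Big|\tr\Big(\Psi'P\Psi\sum_{j\in J}\Phi_{kj}\Big)\Big|\le d .
\]
The matrices $\Psi'P\Psi$ span a nonzero two-sided ideal, hence all of $\CC^{d\times d}$. Therefore $\sum_{j\in J}\Phi_{kj}$ is bounded independently of $N$, $\Phi$, $k$ and $J\ni k$. Subtracting $\Phi_{kk}$ removes the restriction $k\in J$. For each matrix entry, sort the indices $j$ by the sign of its real part, and likewise of its imaginary part. This yields a constant $c$, depending only on $(F,G)$, such that
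\begin{equation}\label{rows}
\sum_{j=1}^N\|\Phi_{kj}\|\le c .
\end{equation}

Let $\mc R$ be the set of states that an agent can reach, in a network of any size and under any schedule, when all agents start in $\{\alpha v:|\alpha|\le1\}$. By (\ref{rows}), $\mc R$ is bounded. It contains $v$ and is stable under multiplication by scalars of modulus at most one.

Any $N$ states of $\mc R$ can be produced at the same instant in $N$ disjoint networks. Indeed, the durations can be made equal by initial intervals without edges, during which nothing moves because $Fv=0$. Hence every schedule maps $\mc R^N$ into itself. By linearity and continuity, the same holds for the closed convex hull $\mc K$ of $\mc R$. Since $0\in\mc K$, the span of $\mc K$ is invariant under $\mc S$, so it equals $\CC^d$. Thus $\mc K$ is the unit ball of a norm. \qedp

\medskip
The invariant ball leads to a Perron--Frobenius property, although the matrices are complex. The argument with extreme points below is borrowed from the theory of multipliers of Banach spaces \cite{Beh}.

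\begin{lemma}\label{le:PF}
Under the assumptions of Lemma \ref{le:norm}, zero is a simple eigenvalue of $F$, and the restriction of $\Pi_GF$ to $\im\Pi_G$ has a real eigenvalue $\sigma\le0$.
\end{lemma}

\emph{Proof:} Write $\Pi=\Pi_G$. Use the norm of Lemma \ref{le:norm} for column vectors and its dual norm for row vectors. Each $e^{tF}$, $t\ge0$, has norm at most one.

Call a matrix $T$ \emph{splitting} if $Tz+(I-T)w\in\mc K$ for all $z,w\in\mc K$. Maximizing separately over $z$ and $w$, and using the triangle inequality, we obtain for every row vector $\varphi$
\begin{equation}\label{split}
\|\varphi T\|+\|\varphi(I-T)\|=\|\varphi\| .
\end{equation}
If $\varphi$ is an extreme point of the dual unit ball, (\ref{split}) forces $\varphi T=\lambda\varphi$ with $\lambda\in[0,1]$.

Let an agent in state $z\in\mc K$ listen, for a time $\theta/\ell$, to $\ell$ agents that start at $w\in\mc K$ and listen to nobody. Its final state is
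\[
e^{\theta F/\ell}w+e^{\theta(F/\ell-G)}(z-w)\in\mc K .
\]
Letting $\ell\to\infty$ shows that $e^{-\theta G}$ is splitting for all $\theta\ge0$. Every extreme point of the dual ball is therefore a left eigenvector of $G$ with a nonnegative eigenvalue. These points span the dual space, so $G$ is diagonalizable and $e^{-\theta G}\to I-\Pi$ as $\theta\to\infty$. Hence $I-\Pi$ and $\Pi$ are splitting. Moreover $\Pi\ne0$, because $F-G$ is Hurwitz and $F$ is not.

Consider the nonzero closed convex cone
\[
\mc C=\{\varphi:\ \varphi v=\|\varphi\|\,\|v\|\}.
\]
It is invariant under $e^{tF}$, which fixes $v$ and does not increase norms. It is also invariant under every splitting $T$. Indeed, for $\varphi\in\mc C$, equation (\ref{split}) gives
\[
\varphi Tv+\varphi(I-T)v=\|\varphi T\|\,\|v\|+\|\varphi(I-T)\|\,\|v\|,
\]
and each term on the left is bounded in modulus by the corresponding term on the right. The span of $\mc C$ is thus invariant under $F$ and $G$, and by irreducibility it is the whole dual space. It follows that the closed convex cone
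\[
\mc C_1=\mc C\Pi=\{\varphi\in\mc C:\ \varphi\Pi=\varphi\}
\]
is nonzero. It is invariant under
\[
\lim_{\ell\to\infty}\big(\Pi e^{tF/\ell}\Pi\big)^\ell=\Pi e^{t\Pi F\Pi},
\]
a matrix of norm at most one that annihilates no nonzero element of $\mc C_1$.

Apply Brouwer's theorem to the induced map of the compact convex set $\{\varphi\in\mc C_1:\varphi v=1\}$. For each $t>0$ we obtain an element $\varphi_t$ of this set with
\[
\varphi_te^{t\Pi F\Pi}=\lambda_t\varphi_t,\qquad 0<\lambda_t\le1 .
\]
Subtract $\varphi_t$, divide by $t$, and let $t\to0$ along a sequence on which $\varphi_t$ converges. The limit satisfies $\varphi=\varphi\Pi\neq0$ and $\varphi\Pi F\Pi=\sigma\varphi$ with $\sigma\le0$. This proves the second claim.

Since $e^{tF}$ is bounded, zero is a semisimple eigenvalue of $F$. The matrix $Q=\lim_{t\to\infty}t^{-1}\int_0^te^{sF}ds$ projects onto $V=\ker F$ and maps $\mc K$ into $\mc K\cap V$. Let $z,w\in\mc K\cap V$ and $\Psi\in\mc S$. An agent that starts at $z$, and listens intermittently to an agent resting at $w$, can reach $w+\Psi(z-w)$. Hence $w+Q\Psi(z-w)\in\mc K\cap V$. All the maps $Q\Psi|_V$ are therefore splitting in the normed space $V$, and so they have a common left eigenvector. Since they span the space of all linear maps of $V$, we conclude that $\dim V=1$. \qedp

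\begin{theorem}\label{th:imp}
Assume that the closed-loop pair $(F,G)$ of (\ref{plant}) and (\ref{ctrl}) is tame. If $i\omega$, $\omega\in\RR$, is an eigenvalue of $F$ of multiplicity $\nu$, then $M$ has at least $\nu$ eigenvalues, counted with multiplicity, on the half-line
\[
\{\sigma+i\omega:\ \sigma\le0\}.
\]
If the controller serves $(A,B,C)$, the same conclusion holds for every eigenvalue $i\omega$ of $A$ of multiplicity $\nu$.
\end{theorem}

\emph{Proof:} Put $(F,G)$ in block triangular form with irreducible diagonal pairs $(F_l,G_l)$. The transition matrices of the differences inherit this form, so each diagonal pair is tame. So is $(F_l-i\omega I,G_l)$, since the shift multiplies transition matrices by scalars of modulus one. By Lemma \ref{le:PF}, $i\omega$ is simple in each block in which it occurs. It therefore occurs in exactly $\nu$ blocks. For each of them, Lemma \ref{le:PF} gives an eigenvalue of $M_l$ on the half-line. The first claim follows from (\ref{factor}).

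For the second claim, it suffices to show that the multiplicity of $i\omega$ in $F$ is at least its multiplicity in $A$. Let $x_0$ be an open-loop solution in the generalized eigenspace of $A$ for $i\omega$. By S3, applied to real and imaginary parts, some solution $z=(x,\xi)$ of $\dot z=Fz$ satisfies $x-x_0\to0$. Both $x$ and $x_0$ are sums of exponentials with polynomial coefficients, so the $e^{i\omega t}$-component of $x$ equals $x_0$. Hence the image of the generalized eigenspace of $F$ under $z\mapsto x$ contains that of $A$. \qedp

\medskip
Half-lines with different $\omega$ are disjoint, which gives a lower bound on the order.

\begin{corollary}\label{co:order}
Let a controller of order $q$ serve a family of systems that have the same $CB$ and the same $CAB$. Let $\nu(\omega)$ be the supremum, over the family, of the multiplicity of $i\omega$ as an eigenvalue of $A$. Then $\sum_{\omega\in\RR}\nu(\omega)\le m+q$.
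\end{corollary}

The next corollary shows that, for oscillatory systems, \cite[Lemma 1]{SS} covers essentially the only case that admits a robust solution.

\begin{corollary}\label{co:robust}
Fix $B$, $C$ and an admissible matrix $A_0$ with an eigenvalue $i\omega_0$, $\omega_0>0$. There is a controller that serves $(A,B,C)$ for all admissible $A$ in some neighborhood of $A_0$ if and only if $\rank B=\rank C=n$.
\end{corollary}

\emph{Proof:} If both ranks equal $n$, choose $K$ with $BKC=I$. The law $u_k=K\sum_ja_{kj}(y_j-y_k)$ serves every admissible $A$, by Theorem \ref{th:known}.

Suppose that $\rank B<n$, and choose a real row $c\ne0$ with $cB=0$. A real similarity arbitrarily close to the identity turns $A_0$ into a matrix $A'$ that has an eigenvector $v$ for $i\omega_0$ with $cv\ne0$. Let $V$ be the plane spanned by the real and imaginary parts of $v$. The pair $(A'|_V,c|_V)$ is observable. Hence, for every $\omega$ near $\omega_0$, there is a small $b\in V$ such that $A'+bc$ has the eigenvalues $\pm i\omega$ on $V$. The remaining eigenvalues do not move, and $(A'+bc)B=A'B$. These systems are admissible, have the same $CB$ and $CAB$, and have infinitely many frequencies. By Corollary \ref{co:order}, no controller serves all of them.

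If $\rank C<n$, the transposed construction moves the frequency and leaves $CA$ unchanged. \qedp

\begin{remark}
In the dynamic controllers of \cite{SS} the coupling does not enter $u_k$ directly, that is, the first $m$ rows of $\Gamma$ vanish. For any such controller $\im\Pi_\Lambda\subseteq\{0\}\times\RR^q$. Then $M$ has size at most $q$ and does not depend on $A$ at all.
\end{remark}

\begin{remark}
If the conclusion of Theorem \ref{th:imp} fails for $F$, then either two agents fail to synchronize over a permanent edge, or the disagreement grows exponentially on a uniformly connected periodic schedule. By continuity of the spectral radius, the growth persists when a small weight is added to every edge. The offending graph can thus be taken complete at every instant.
\end{remark}

\section{Synchronization of a finite family of linear systems}\label{sec:fin}
Theorem \ref{th:imp} leaves room for a controller that stores several models. We now construct one. It does not need to identify which model is the true one.

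Let $(A_l,B_l,C_l)$, $l=1,\dots,r$, be stabilizable and detectable systems with $m$ inputs and $p$ outputs. Assume that the $A_l$ are admissible and that no two of them share an undamped eigenvalue. Put $\bar A=\diag(A_1,\dots,A_r)$, let $\bar n$ be its size, and let $\bar B$ be the stacking of the $B_l$. A left eigenvector of $\bar A$ for an undamped eigenvalue is supported in one block, so $(\bar A,\bar B)$ is stabilizable by the Hautus test.

Choose $K$ and $H_l$ such that $\bar A+\bar BK$ and $A_l+H_lC_l$ are Hurwitz, and consider
\begin{equation}\label{bank}
\begin{aligned}
u_k&=K\eta_k,\\
\dot\eta_k&=(\bar A+\bar BK)\eta_k-\epsilon\zeta_k,\\
\dot{\hat x}_k^l&=A_l\hat x_k^l+B_lu_k+H_l(C_l\hat x_k^l-y_k),\qquad l=1,\dots,r,\\
\dot\zeta_k&=(\bar A-I)\zeta_k+\sum_{j=1}^Na_{kj}(t)(w_j-w_k),\qquad w_k=\hat x_k-\eta_k+\zeta_k .
\end{aligned}
\end{equation}
Here $\eta_k,\hat x_k,\zeta_k\in\RR^{\bar n}$, and a superscript $l$ denotes the $l$th block. The variable $\hat x_k-\eta_k$ comes from \cite{SS}, and banks of observers are standard in supervisory control \cite{Morse}. The additional state $\zeta_k$ limits the effect of the wrong models, however large the degrees of the graph are.

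\begin{theorem}\label{th:finite}
Consider $r$ stabilizable and detectable systems with $m$ inputs and $p$ outputs. Assume that the matrices $A_l$ are admissible and that no two of them share an undamped eigenvalue. For all sufficiently small $\epsilon>0$, the controller (\ref{bank}), of order $3\bar n$, serves each of these systems, with exponential convergence. If $C_l=I$ for all $l$, order $2\bar n$ suffices.
\end{theorem}

\emph{Proof:} Let $0<\epsilon<1$, and number the systems so that the true one is the first. The error $d_k=\hat x_k^1-x_k$ decays exponentially. With $s_k=\hat x_k^1-\eta_k^1$ we have $\zeta_k^1=w_k^1-s_k$, and
\begin{align*}
\dot s_k&=A_1s_k+\epsilon(w_k^1-s_k)+H_1C_1d_k,\\
\dot w_k^1&=A_1w_k^1+(1-\epsilon)(s_k-w_k^1)+\sum_{j=1}^Na_{kj}(t)(w_j^1-w_k^1)+H_1C_1d_k .
\end{align*}
This is system (\ref{full}) on a uniformly connected graph with $2N$ nodes. Hence $s_k$ and $w_k^1$ converge exponentially to a solution $x_0$ of $\dot x_0=A_1x_0$.

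For any such $x_0$, the closed loop has a synchronous solution with $x_k=\hat x_k^1=x_0$, $\eta_k=\zeta_k=0$ and $u_k=0$. This proves S3. After subtracting this solution, we may assume that $s_k$ and $w_k^1$ decay exponentially. To obtain S1 and S2, it remains to show that the whole state then decays exponentially.

We have $x_k=\eta_k^1+s_k-d_k$, so $y_k$ differs from $C_1\eta_k^1$ by a decaying term. Put $\psi_k=(\eta_k,\hat x_k)$ and $D\psi_k=\hat x_k-\eta_k$. Then
\begin{align*}
\dot\psi_k&=\mc A\psi_k-\epsilon\,(w_k-D\psi_k,\,0)+f_k,\\
\dot w_k&=(\bar A-I)w_k+\sum_{j=1}^Na_{kj}(t)(w_j-w_k)+D\dot\psi_k-(\bar A-I)D\psi_k,
\end{align*}
where $f_k$ decays exponentially. The matrix $\mc A$ does not depend on $\epsilon$. It is block triangular with the Hurwitz diagonal blocks $\bar A+\bar BK$ and $A_l+H_lC_l$.

Choose Euclidean norms in which the flows of $\mc A$ and $\bar A-I$ contract at some rate $\kappa>0$. Put $V_1=\max_k\|\psi_k\|$ and $V_2=\max_k\|w_k\|$. At an index that attains $V_2$, the coupling term has a nonpositive inner product with $w_k$. Therefore, almost everywhere,
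\begin{align*}
\dot V_1&\le-\kappa V_1+c\epsilon(V_1+V_2)+f,\\
\dot V_2&\le-\kappa V_2+cV_1+c\epsilon(V_1+V_2)+f .
\end{align*}
Here $f$ decays exponentially, and $c$ is independent of $\epsilon$, of $N$ and of the graph. With $\beta=1+2c/\kappa$, the function $V=\beta V_1+V_2$ satisfies
\[
\dot V\le-\big(\kappa/2-c\epsilon(1+\beta)\big)V+(1+\beta)f .
\]
It decays exponentially when $\epsilon<\kappa/(2c(1+\beta))$, and then so do $\zeta_k$ and $x_k$. The smallest of the $r$ thresholds works for the whole family.

If $C_l=I$ for all $l$, omit the observers and put $\hat x_k^l=x_k$. Take $\psi_k=\eta_k$, and let the $l$th block of $D\psi_k$ be $\eta_k^1-\eta_k^l$. Each block of $\hat x_k-\eta_k-D\psi_k$ then equals $s_k$. Both $s_k$ and $\dot s_k$ decay exponentially, so the same estimates hold. \qedp

\medskip
Corollary \ref{co:order} and Theorem \ref{th:finite} combine into a necessary and sufficient condition.

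\begin{corollary}\label{co:iff}
Consider a family of stabilizable and detectable systems with admissible state matrices, the same $CB$ and the same $CAB$. Assume that each system has an undamped eigenvalue and that no two systems share one. Then one controller serves the whole family if and only if the family is finite.
\end{corollary}

\begin{remark}
For (\ref{bank}), the matrix $G$ is a projector onto the $\zeta$-coordinates, and Lemma \ref{le:M} shows that $M$ is similar to $\bar A-(1-\epsilon)I$. The half-line in Theorem \ref{th:imp} therefore cannot be replaced by its endpoint. The internal model must have the exact frequencies, but it may be damped.
\end{remark}

\section{Extensions and Generalizations}\label{sec:ext}
The proof of Theorem \ref{th:imp} uses large networks and fast switching. When there is a single undamped oscillation, a related obstruction needs neither.

\subsection{Three Agents and Slow Switching}
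We make the following assumption on the real pair $(F,G)$.

\smallskip\noindent
A1. The matrix $F$ has simple eigenvalues $\pm i\omega$ with $\omega>0$, its other eigenvalues have negative real part, and $F-G$ is Hurwitz.

\smallskip\noindent
Let $Fv=i\omega v$, $\varphi F=i\omega\varphi$ and $\varphi v=1$. A \emph{$\tau$-test} is a uniformly connected periodic schedule on three agents, with dwell time $\tau$ and at most one edge at a time.

\begin{lemma}\label{le:three}
Assume A1, and assume that no $\tau$-test is divergent. Let $\Psi$ be a product of factors $e^{t_jF}$ and $e^{t_j(F-G)}$ with all $t_j\ge\tau$, and let $t=\sum_jt_j$. Then $e^{-i\omega t}\varphi\Psi v$ is real.
\end{lemma}

\emph{Proof:} Let $P$ be the spectral projector of $F$ onto the real invariant plane $V$ associated with $\pm i\omega$. Identify $V$ with $\CC$ so that $e^{tF}$ acts as multiplication by $e^{i\omega t}$. Along $\tau_h=2\pi h/\omega$ we have $e^{\tau_hF}\to P$.

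To each product $\Psi$ associate the real-linear map $R=e^{-tF}P\Psi|_V$, and let $\mc M$ be the closure of the set of these maps. The products $\Psi e^{sF}$ show that $\mc M$ is invariant under conjugation by rotations. The products $\Psi'e^{(\tau_h-t)F}\Psi$, with $h\to\infty$, show that $\mc M$ is a semigroup.

Consider agents $0,1,2$, where agent $0$ rests at the origin, and repeat three phases:
\begin{enumerate}
\item agent $2$ listens to agent $0$ for a time $\tau_h$;
\item agent $2$ listens intermittently to agent $1$, so that $z_2-z_1$ is multiplied by $\Psi$;
\item agent $1$ listens to agent $2$ for a time $\tau_h-t$.
\end{enumerate}
For large $h$ this is a $\tau$-test. In the limit $h\to\infty$, the phases act as
\[
(z_1,z_2)\mapsto(Pz_1,0)\mapsto\big(e^{tF}Pz_1,\,(e^{tF}-\Psi)Pz_1\big)\mapsto\big((I-R)Pz_1,\,(I-R)Pz_1\big).
\]
Hence $I-R$ has spectral radius at most one, and by continuity this holds for all $R\in\mc M$. Applied to the powers of $R$, it gives $|1-\lambda^\ell|\le1$ for every eigenvalue $\lambda$ of $R$ and every $\ell\ge1$. All powers of $\lambda$ then have nonnegative real part, so $\lambda$ is real and nonnegative.

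Write $Rw=\alpha w+\beta\bar w$, so that $\tr R=2\,{\rm Re}\,\alpha$ and $\det R=|\alpha|^2-|\beta|^2\ge0$. The conjugates $R_\theta w=\alpha w+\beta e^{i\theta}\bar w$ belong to $\mc M$, and
\begin{equation}\label{prod}
R_\theta Rw=\big(\alpha^2+|\beta|^2e^{i\theta}\big)w+\beta\big(\alpha+e^{i\theta}\bar\alpha\big)\bar w .
\end{equation}
If $|\beta|=|\alpha|$, nonnegativity of the trace of (\ref{prod}) for all $\theta$ gives ${\rm Re}\,\alpha^2\ge|\alpha|^2$. If $|\beta|<|\alpha|$, the choice $e^{i\theta}=-\alpha/\bar\alpha$ turns (\ref{prod}) into multiplication by $\alpha^2(1-|\beta/\alpha|^2)$, so $\alpha^2>0$. In both cases $\alpha$ is real.

This conclusion applies to every element of $\mc M$, and in particular to $R_{\pi/2}R$. Thus $\alpha^2+i|\beta|^2$ is real, and $\beta=0$. Hence $R$ is multiplication by a real number, which equals $e^{-i\omega t}\varphi\Psi v$. \qedp

\begin{theorem}\label{th:three}
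Assume A1. Assume that $i\omega$ is not an eigenvalue of $M$, and that ${\rm Im}\,\lambda+{\rm Im}\,\lambda'\ne2\omega$ for all eigenvalues $\lambda,\lambda'$ of $F$ with negative real part, equal or not. Then for every $\tau>0$ some $\tau$-test is divergent.
\end{theorem}

\emph{Proof:} Suppose that no $\tau$-test is divergent, and put $F_0=F-i\omega I$. By Lemma \ref{le:three}, the number $\varphi e^{t_1X_1}\cdots e^{t_\ell X_\ell}v$ is real whenever $X_j\in\{F_0,F_0-G\}$ and $t_j\ge\tau$. By analyticity it is real for all real $t_j$. Differentiating at zero shows that $\varphi\,w(F_0,G)\,v$ is real for every word $w$ in two letters.

Triangularize $(F_0,G)$, and let $(F',G')$ be the irreducible diagonal pair, of size $d'$, in which $F_0$ has the eigenvalue $0$. The spectral projector $v\varphi$ is a polynomial in $F_0$. Its only nonzero diagonal block is the corresponding projector $v'\varphi'$ of $F'$. Consequently
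\[
\varphi'w(F',G')v'=\tr\big(v\varphi\,w(F_0,G)\big)=\varphi\,w(F_0,G)\,v\in\RR .
\]
Let $U$ be the real span of the vectors $w(F',G')v'$. By irreducibility, $U+iU=\CC^{d'}$. The rows $\varphi'w(F',G')$ span the dual space and are real on $U$, so $U\cap iU=\{0\}$. Thus $F'$ is a real matrix in a basis of $U$.

If $d'=1$, then $G'\ne0$ because $F'-G'$ is Hurwitz. By (\ref{factor}), $i\omega$ is then an eigenvalue of $M$, contrary to the assumption.

If $d'>1$, then $F'$ has eigenvalues $\mu$ and $\bar\mu$ with $\mu\ne0$. The numbers $\lambda=\mu+i\omega$ and $\lambda'=\bar\mu+i\omega$ are eigenvalues of $F$ different from $i\omega$. They have the same real part, and their imaginary parts add up to $2\omega$. They cannot both equal $-i\omega$, so by A1 their real part is negative. This again contradicts the assumption. \qedp

\subsection{Discrete-Time Linear Systems}
For fully actuated systems, the discrete-time law of \cite[Lemma 2]{SS} contains $A$, whereas its continuous-time counterpart does not. We show that dynamic compensation with a stable relative controller cannot remove this difference.

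Let $A_\omega$ be the rotation of $\RR^2$ by the angle $\omega$, and consider
\[
x_k(t+1)=A_\omega x_k(t)+u_k(t),\qquad y_k=x_k .
\]
Use the controller (\ref{ctrl}) with $\xi_k(t+1)$ in place of $\dot\xi_k$. Assume that the outputs enter only through their differences, so that $\Theta=\left(\begin{smallmatrix}0&K\\0&E\end{smallmatrix}\right)$.

\begin{theorem}\label{th:disc}
Fix such a controller, with $E$ a Schur matrix. There are only finitely many $\omega\in(0,\pi)$ with $\omega/\pi$ irrational for which three agents satisfy S1 on all uniformly connected periodic schedules in which each agent listens to at most one other at a time.
\end{theorem}

\emph{Proof:} Put $v_0=(1,-i)^T/\sqrt2$ and $v=(v_0,0)$. For complex $\lambda$ with $|\lambda|\ge1$, define
\[
F(\lambda)=\begin{pmatrix}\lambda v_0v_0^*+\lambda^{-1}\bar v_0v_0^T&K\\0&E\end{pmatrix},
\qquad
\varphi(\lambda)=\big(v_0^*,\ v_0^*K(\lambda I-E)^{-1}\big).
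\]
At $\lambda=e^{i\omega}$, the closed-loop pair is $(F(\lambda),\Gamma)$. Moreover $v$ and $\varphi(\lambda)$ are right and left eigenvectors of $F(\lambda)$ for $\lambda$, with $\varphi(\lambda)v=1$. The rational functions
\[
g_\ell(\lambda)=\varphi(\lambda)\big(\lambda^{-1}(F(\lambda)-\Gamma)\big)^\ell v,\qquad\ell\ge1,
\]
have no pole in $|\lambda|\ge1$ and tend to $1$ at infinity.

Let $\omega$ have the property in the statement, and write $F=F(e^{i\omega})$. The constant graph in which two agents listen to the third shows that $F-\Gamma$ is Schur. The proof of Lemma \ref{le:three} now applies to products of $F$ and $F-\Gamma$, with two changes. The $\tau_h$ are integers with $e^{i\omega\tau_h}\to1$. The closed set $\mc M$ is invariant under conjugation by all rotations because the powers of $A_\omega$ are dense among them. We conclude that $g_\ell(e^{i\omega})$ is real.

Suppose that there are infinitely many such $\omega$. Then ${\rm Im}\,g_\ell$ vanishes on the whole unit circle, by analyticity. The maximum principle on $\{|\lambda|\ge1\}\cup\{\infty\}$ gives $g_\ell\equiv1$ for every $\ell$. But $g_\ell(e^{i\omega})\to0$ as $\ell\to\infty$, because $F-\Gamma$ is Schur. This is a contradiction. \qedp

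\section{Examples}\label{sec:ex}
Both examples concern the continuous-time harmonic oscillators
\begin{equation}\label{osc}
\dot x_{1k}=x_{2k},\qquad\dot x_{2k}=-\omega^2x_{1k}+u_k,\qquad\omega>0,
\end{equation}
whose state matrix we denote by $A(\omega)$.

\medskip
\emph{Example 1: Oscillators of uncertain frequency}\\
Let position and velocity be measured, so that $C=I$. Then $CB=(0,1)^T$ and $CAB=(1,0)^T$ do not depend on $\omega$. By Corollary \ref{co:iff}, one controller can serve a set of frequencies if and only if the set is finite. For any $r\geq1$ frequencies, Corollary \ref{co:order} and Theorem \ref{th:finite} show that the least order $q$ satisfies
\[
2r-1\le q\le4r .
\]

Finiteness persists for three slowly switching agents, provided that the controller adds no undamped or unstable mode. Fix $\tau>0$ and a controller of order $q$. Let $\Omega$ be the set of frequencies for which A1 holds and no $\tau$-test is divergent. We claim that
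\[
|\Omega|\le(q+1)(q+2)/4 .
\]
Let $E$ be the lower right $q\times q$ block of $\Theta$. A Schur complement gives
\[
\det(sI-F)=(s^2+\omega^2)\det(sI-E)-\gamma(s),
\]
where the polynomial $\gamma$ has degree at most $q+1$ and does not depend on $\omega$. Each $\omega\in\Omega$ yields the roots $\pm i\omega$ of $\gamma$. If $\gamma\ne0$, then $|\Omega|\le(q+1)/2$. If $\gamma=0$, the other eigenvalues of $F$ are those of $E$. Theorem \ref{th:three} then leaves at most $(q+1)/2$ positive frequencies coming from $M$, and at most $q(q+1)/4$ coming from pairs of eigenvalues of $E$. This proves the claim.

In particular, consider the controller of \cite[Example 1]{SS}, designed for $\omega=1$ with $K=(0\ \ {-1})$:
\[
u_k=K\eta_k,\qquad
\dot\eta_k=(A(1)+BK)\eta_k+\sum_{j=1}^Na_{kj}(t)(\eta_j-\eta_k+x_k-x_j).
\]
Here $M$ is similar to $A(1)$, and the eigenvalues of $F$ are $\pm i\omega$ and $(-1\pm i\sqrt3)/2$. The matrix $F-G$ is Hurwitz at $\omega=1$, and hence nearby. Theorem \ref{th:three} applies to every $\omega\ne1$ sufficiently close to $1$. However small the frequency error and however long the dwell time, three identical oscillators diverge exponentially on some uniformly connected periodic schedule.

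\medskip
\emph{Example 2: Oscillators with a measured spring force}\\
Add the output $-\omega^2x_{1k}$ to position and velocity. Now $CAB=(1,0,-\omega^2)^T$ reveals the frequency, and Theorem \ref{th:imp} no longer imposes finiteness. In fact one controller of order one serves all frequencies. Define the measured quantities
\[
s_{1k}=x_{1k}+x_{2k},\qquad s_{2k}=-\omega^2x_{1k}+x_{2k}+\xi_k,
\]
and let
\[
u_k=\xi_k+\sum_{j=1}^Na_{kj}(t)(s_{1j}-s_{1k}),\qquad
\dot\xi_k=-u_k+\sum_{j=1}^Na_{kj}(t)(s_{2j}-s_{2k}).
\]
Written in terms of the outputs, this law does not involve $\omega$. Differentiation shows that $s_k=(s_{1k},s_{2k})$ satisfies (\ref{full}) with $A=A(\omega)$ and $f_k=0$. Thus $s_k$ converges exponentially to an open-loop solution $s_0$, and both coupling sums decay. It follows that $\dot\xi_k+\xi_k$ decays, so $\xi_k\to0$ and $u_k\to0$.

Since $s_k=(I+A(\omega))x_k+(0,\xi_k)^T$, the states converge to the open-loop solution $(I+A(\omega))^{-1}s_0$. Condition S3 holds with $\xi_k=0$. The hypothesis of a common $CAB$ in Corollaries \ref{co:order} and \ref{co:iff} therefore cannot be dropped, even for single-input systems.

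\section{Conclusion and future work}
A linear time-invariant controller that synchronizes identical systems to their open-loop solutions over all uniformly connected graphs must store exactly those undamped frequencies that $CB$ and $CAB$ do not supply. For oscillatory systems, the result of \cite{SS} can thus be made robust to all small admissible errors in $A$ only under full actuation and full measurement. It does extend from one model to any finite family of models with no shared undamped eigenvalue. The exact least order for $r$ oscillator frequencies, between $2r-1$ and $4r$, is not determined here. Time-varying and nonlinear controllers, including adaptive ones, are outside the scope of the lower bounds.

\begin{thebibliography}{99}
\bibitem{SS} L. Scardovi and R. Sepulchre, Synchronization in networks of identical linear systems, \emph{Automatica} 45 (2009). Statements are numbered as in arXiv:0805.3456.
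\bibitem{Moreau} L. Moreau, Stability of continuous-time distributed consensus algorithms, \emph{Proc. 43rd IEEE Conference on Decision and Control}, 2004; arXiv:math/0409010.
\bibitem{Ren} W. Ren, Synchronization of coupled harmonic oscillators with local interaction, \emph{Automatica} 44 (2008).
\bibitem{Tuna} S. E. Tuna, Conditions for synchronizability in arrays of coupled linear systems, \emph{IEEE Trans. Automatic Control} 54 (2009); arXiv:0811.3530.
\bibitem{SuHuang} Y. Su and J. Huang, Stability of a class of linear switching systems with applications to two consensus problems, \emph{IEEE Trans. Automatic Control} 57 (2012).
\bibitem{WSA} P. Wieland, R. Sepulchre and F. Allg\"ower, An internal model principle is necessary and sufficient for linear output synchronization, \emph{Automatica} 47 (2011).
\bibitem{FW} B. A. Francis and W. M. Wonham, The internal model principle of control theory, \emph{Automatica} 12 (1976).
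\bibitem{TTM} H. L. Trentelman, K. Takaba and N. Monshizadeh, Robust synchronization of uncertain linear multi-agent systems, \emph{IEEE Trans. Automatic Control} 58 (2013).
\bibitem{WCQ} D. Wang, W. Chen and L. Qiu, Synchronization of diverse agents via phase analysis, arXiv:2211.04261, 2022.
\bibitem{BM} G. Barkai and I.-C. Mor\u{a}rescu, How network perturbations distort agreement trajectories in LTI multi-agent systems, arXiv:2607.18913, 2026.
\bibitem{RR} H. Radjavi and P. Rosenthal, \emph{Simultaneous Triangularization}, Springer, 2000.
\bibitem{Bar} N. E. Barabanov, Lyapunov indicator of discrete inclusions, I, \emph{Automation and Remote Control} 49 (1988).
\bibitem{Beh} E. Behrends, \emph{M-Structure and the Banach--Stone Theorem}, Lecture Notes in Mathematics 736, Springer, 1979.
\bibitem{Morse} A. S. Morse, Supervisory control of families of linear set-point controllers, Part 1: Exact matching, \emph{IEEE Trans. Automatic Control} 41 (1996).
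\end{thebibliography}

\end{document}
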